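# THE LIMIT DISTRIBUTION OF TREND FILTERING AND POINTWISE CONFIDENCE INTERVALS AFTER CROSS VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wahba's intervals for a cross validated smoothing spline are justified only on average over the curve, because at a given point the bias is as large as the standard error. We show that this difficulty disappears when the absolute value of the $m$th derivative is penalized in place of its square, as in trend filtering. The data are equally spaced and the errors are i.i.d. with finite moments. For every $m$ we find the limit distribution at an interior point where $f^{(m)}$ is continuous and nonzero, and show that it has mean zero. The smoothing parameter may depend on the data, provided it tends to zero and its ratio to $n^{-2m/(2m+1)}$ has a positive, possibly infinite, limit. The theorem also covers least squares under $m$-monotonicity. For normal errors and $f\in C^m[0,1]$, we prove that generalized cross validation over a geometric grid selects the regime in which the limit is universal up to scale and sign. Intervals of Wahba's form, with locally averaged leverages and a critical value depending only on $m$ and the level, then have asymptotically exact coverage at each such point.

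Subject Classification: Primary 62G08, Secondary 62G15, 62G20

**Key Words and Phrases**

Trend filtering, locally adaptive spline, shape restricted regression, confidence intervals, cross validation.

## 1. Introduction

Suppose that we observe

$$Y_k=f(t_k)+e_k,\qquad t_k=k/n,\quad k=1,\dots,n,$$

where the errors are i.i.d. with mean zero and variance $\sigma^2>0$. For vectors put $\langle p,q\rangle=n^{-1}\sum p_kq_k$, $\|q\|^2=\langle q,q\rangle$, $\|q\|_1=n^{-1}\sum|q_k|$ and $Dq_k=n(q_{k+1}-q_k)$. A function is identified with its values at the design points. For $m\ge1$ and $\lambda>0$, the *trend filtering* estimate $f_\lambda$ is the vector $\theta$ that minimizes

$$\tfrac12\|Y-\theta\|^2+\lambda\|D^m\theta\|_1 \tag{1.1}$$

(Kim et al. (2009), Tibshirani (2014)). It is a discrete spline of degree $m-1$ whose knots are chosen by the data, and is the discrete form of the locally adaptive spline of Mammen and van de Geer (1997). We also study the $m$-monotone estimate $f_+$, which minimizes $\|Y-\theta\|^2$ subject to $D^m\theta\ge0$. The value of an estimate at $t_0$ means its value at the nearest design point. Throughout,

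$$b=n^{-1/(2m+1)},\qquad r=b^{2m}=1/(nb).$$

The choice $\lambda\asymp r$ is the one that gives the minimax rate.

For the spline with a quadratic penalty, Wahba (1983) proposed intervals centered at the cross validated estimate, with half width $1.96\,\hat\sigma\sqrt{A_{kk}}$, where $A$ is the hat matrix. Nychka (1986) proved that the mean of $\hat\sigma^2A_{kk}$ is asymptotically proportional to the mean squared error, provided $f$ satisfies natural boundary conditions. This helps to explain the coverage averaged over the design points (Nychka (1988)). It does not give the right coverage at a chosen point, since cross validation leaves a bias of the order of the standard error. Later remedies move the center (Calonico, Cattaneo and Farrell (2018)), or widen the intervals and give up a fraction of the points (Hall and Horowitz (2013), Sniekers and van der Vaart (2015)).

We show that for (1.1) Wahba's proposal can be made to work pointwise. The first step is a distribution theory.

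**Theorem 1.1**

*Assume that the errors have finite moments of all orders. Let $f$ be Riemann integrable and $m$ times continuously differentiable near $t_0\in(0,1)$, with $a=f^{(m)}(t_0)\ne0$. Let $\hat\lambda$ be any data dependent choice such that $\hat\lambda\xrightarrow{P}0$ and $\hat\lambda/r\xrightarrow{P}\infty$. Then*

$$n^{m/(2m+1)}\big[f_{\hat\lambda}(t_0)-f(t_0)\big]\xrightarrow{d}\operatorname{sign}(a)\,\big(\sigma^{2m}|a|\big)^{1/(2m+1)}\,U_m .$$

*The law of $U_m$ depends only on $m$. It has mean zero, finite moments and no atoms. The same limit holds for $f_+$ if also $f\in C^m[0,1]$ and $f^{(m)}\ge0$.*

Thus, throughout the range $r\ll\lambda\ll1$, the local limit does not depend on $\lambda$. The second step is to show that cross validation enters this range.

Let $A(\lambda)$ be the orthogonal projection onto the vectors $\theta$ with $D^m\theta_k=0$ wherever $(D^mf_\lambda)_k=0$. For fixed $\lambda$ and almost every $Y$, this is the Jacobian of $Y\mapsto f_\lambda$, and its trace is the number of knots plus $m$ (Tibshirani and Taylor (2012)). Put

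$$V(\lambda)=\frac{\|Y-f_\lambda\|^2}{[1-n^{-1}\operatorname{tr}A(\lambda)]^2},$$

with $V=\infty$ if the denominator vanishes. Fix $\beta>1$ and $2m/(2m+1)<p<m$. Let $\hat\lambda$ minimize $V$ over the grid

$$\mathcal G_n=\{\beta^j:\ j\in\mathbb Z,\ \beta^j\ge n^{-p}\}.$$

The fit nearly interpolates when $\lambda$ is of order $n^{-m}$, so the lower limit is mild. Set

$$\hat\sigma^2=\frac{\|Y-f_{\hat\lambda}\|^2}{1-n^{-1}\operatorname{tr}A(\hat\lambda)} .$$

Let $\bar A(t_0)$ be the mean of $A_{kk}(\hat\lambda)$ over the design points within $h$ of the one nearest $t_0$. Here $h$ is any sequence with $h\to0$ and $h/(b\log n)\to\infty$. Finally, let $Z_m$ be the positive multiple of $U_m$ that has variance $1-1/(2m)$.

**Theorem 1.2**

*Let the errors be normal, and let $f\in C^m[0,1]$ not be a polynomial of degree less than $m$. Then the minimizer of $V$ over $\mathcal G_n$ satisfies*

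$$\hat\lambda\xrightarrow{P}0,\qquad \hat\lambda/r\xrightarrow{P}\infty. \tag{1.2}$$

*At every $t_0\in(0,1)$ with $f^{(m)}(t_0)\ne0$, and for every $z>0$,*

$$P\Big\{|f_{\hat\lambda}(t_0)-f(t_0)|\le z\,\hat\sigma\sqrt{\bar A(t_0)}\Big\}\longrightarrow P\{|Z_m|\le z\}. \tag{1.3}$$

Since $Z_m$ has no atoms, every level can be attained. No undersmoothing, bias estimate or boundary condition is used. For cubic pieces ($m=4$) the width has order $n^{-4/9}$, as for Wahba's cubic spline in Nychka's theorem. For $m=1$, $U_1$ is a multiple of Chernoff's variable, and the tables of Groeneboom and Wellner (2001) give $z\approx1.37$ at the 95% level. For other $m$, critical values can be simulated by fitting $f_+$ with $f(t)=t^m$.

The limit of $f_+$ is known for $m=1$ (Brunk (1970)) and $m=2$ (Groeneboom, Jongbloed and Wellner (2001a,b)). Pivotal intervals in these cases are due to Deng, Han and Zhang (2021) and Deng, Han and Sen (2023). For higher orders, Balabdaoui and Wellner (2007) treated the density problem under a conjecture on Hermite interpolation. Balabdaoui, Foucart and Wellner (2013) showed that the conjecture fails as stated.

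For trend filtering, global risk bounds are well developed (Tibshirani (2014), Guntuboyina et al. (2020)). The preprints arXiv:2612.47023 and arXiv:2612.50448 give limit theory and intervals for $m=1$, where the estimate has a minmax formula. Chatterjee (2026) obtains pointwise bounds at higher orders for a different estimate, defined by such a formula. We know of no earlier limit distribution for (1.1) with $m\ge2$, or for $f_+$ with $m\ge3$, and of no coverage result for (1.1) after cross validation.

Our proof makes no use of the spacing of the knots. It localizes the estimate with an energy inequality that is iterated from large scales to small ones. This technique comes from elliptic regularity and homogenization (Giaquinta (1983), Armstrong and Smart (2016)). To prove (1.2), we show that the limiting variance is strictly larger for every finite value of $\lambda/r$ than for an infinite one.

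Section 2 gives the general theorems, Section 3 the lemmas, and Section 4 the proofs. Cross validation is treated in Section 5, and the Appendix contains two inequalities for differences.

The results have several restrictions. They concern a fixed $f$ and are not uniform over a smoothness class. They do not cover zeros of $f^{(m)}$ or unequal spacing. Also, (1.3) is proved for an averaged leverage, and we do not know the limit when a single $A_{kk}$ is used.

## 2. General Theorem

We use three conditions.

**(F1)** The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite moments of all orders.

**(F2)** $f$ is Riemann integrable, is $C^m$ near $t_0\in(0,1)$, and $a=f^{(m)}(t_0)>0$.

**(F3)** One of the following holds.

*Case A.* The estimate is $f_{\hat\lambda}$, where $\hat\lambda\xrightarrow{P}0$ and $\hat\lambda/r\xrightarrow{P}\Lambda$ for a constant $\Lambda\in(0,\infty]$.

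*Case B.* The estimate is $f_+$, $f\in C^m[0,1]$ and $f^{(m)}\ge0$. Here we put $\Lambda=\infty$.

For trend filtering, a negative $a$ is handled by changing the sign of the data. Let $v$ denote the estimate minus $f$.

The limit is described by an extension of the "invelope" of Groeneboom, Jongbloed and Wellner (2001a). Let $W$ be continuous on $\mathbb R$ with $W(0)=0$. A *solution for* $(W,a,\Lambda)$ is a pair $(U,S)$ such that $U\in L^2_{\rm loc}$, $S$ is continuous, $w=U^{(m)}+a\,dx$ is a locally finite signed measure, and

$$(-1)^mS^{(m)}=U-W'\quad\text{as distributions}, \tag{2.1}$$

$$0\le S\le2\Lambda,\qquad w^+\{S\ne0\}=0,\qquad w^-\{S\ne2\Lambda\}=0, \tag{2.2}$$

$$\sup_{R\ge1}\frac1R\int_{-R}^R\big(U^2dx+S\,dx+d|w|\big)<\infty. \tag{2.3}$$

In particular, $w^-=0$ when $\Lambda=\infty$. We take right continuous versions. Since $U$ has locally bounded variation, $\int U\,dW$ is defined path by path through integration by parts.

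**Theorem 2.1**

*Let $W$ be two sided Brownian motion with variance $\sigma^2$ per unit length.*

*a) For all $a>0$ and $\Lambda\in(0,\infty]$ there is almost surely exactly one solution $(U,S)$. It is stationary and ergodic. The variable $U(0)$ has mean zero, finite moments and no atoms.*

*b) Assume (F1)–(F3), and let $k=k(n)$ satisfy $t_k\to t_0$. Then*

$$\big(b^{j-m}D^jv_k\big)_{0\le j<m}\xrightarrow{d}\big(U^{(j)}(0)\big)_{0\le j<m},$$

*and for each $M>0$,*

$$\sum_{0\le t_i-t_k<Mb}e_iv_i\xrightarrow{d}\int_0^MU\,dW .$$

*c) Assume (F1) and (F2). For each $c_0>0$ there are $\lambda_0,\delta>0$ such that, for every $q\ge1$,*

$$\max_{|t_k-t_0|\le\delta}E\sup_{c_0r\le\lambda\le\lambda_0}|f_\lambda(t_k)-f(t_k)|^q=O(b^{mq}).$$

Write $\rho(a,\Lambda)=E\,U(0)^2$.

**Theorem 2.2**

*The function $\rho(a,\Lambda)$ is nonincreasing in $\Lambda$, tends to $\rho(a,\infty)$ as $\Lambda\to\infty$, and is strictly larger than $\rho(a,\infty)$ for finite $\Lambda$. Moreover,*

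$$\rho(a,\Lambda)=\Big(1-\frac1{2m}\Big)E\int_0^1U\,dW. \tag{2.4}$$

The factor in (2.4) is the limit of $\operatorname{tr}A^2/\operatorname{tr}A$ for a smoothing spline, as used by Wahba and Nychka. For isotonic regression it corresponds to the variance correction of Meyer and Woodroofe (2000). We obtain it by a dilation argument in the manner of Derrick (1964).

## 3. Preliminary Results

Throughout, $n$ is large, and $C,c$ denote positive constants that do not depend on $n$ or $\lambda$.

The optimality conditions for either estimate provide $\Sigma\in\mathbb R^{n-m}$ such that

$$\langle e-v,q\rangle=\langle\Sigma,D^mq\rangle\qquad\text{for all }q\in\mathbb R^n. \tag{3.1}$$

For $f_\lambda$ we have, coordinatewise, $|\Sigma|\le\lambda$ and $\Sigma\,D^mf_\lambda=\lambda|D^mf_\lambda|$. For $f_+$ we have $\Sigma\le0$ and $\Sigma\,D^mf_+=0$. Up to sign, $\Sigma$ is obtained from $e-v$ by taking partial sums $m$ times and dividing by $n^m$. Hence

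$$\max|\Sigma|\le\|v\|+n^{-1}\max_j|e_1+\dots+e_j| . \tag{3.2}$$

Put $\omega(\tau)=(n^m\tau)^{-2/(2m-1)}$, so that $\omega(\Lambda r)=\Lambda^{-2/(2m-1)}r$. The first lemma splits the noise into a part with small norm and a part that the penalty can absorb.

**Lemma 3.1**

*Assume (F1), and let $L=1/\omega(\tau)\in[1,n]$. Cut $\{1,\dots,n\}$ into consecutive blocks $B$ with lengths between $L/2$ and $2L$. There are random vectors $g,\Xi$ such that $\max|\Xi|\le\tau$ and*

$$\langle e,q\rangle=\langle g,q\rangle+\langle\Xi,D^mq\rangle\qquad\text{for all }q. \tag{3.3}$$

*The sums $\sum_{k\in B}g_k^2$ are independent, and each of their moments is bounded uniformly in $B,n,\tau$. In particular, $\|g\|^2/\omega(\tau)$ has bounded moments.*

**Proof**

At level $j\ge0$, split a block into at most $2^j$ consecutive pieces of length at most $\lceil2L2^{-j}\rceil$. On each piece let $g$ be the projection of $e$ onto polynomials of degree less than $m$. The residual is orthogonal to the null space of $D^m$, so (3.3) holds on the piece for some $\Xi$. If the piece has length $l\le m$, then $\Xi=0$.

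Otherwise let $M$ be the largest absolute partial sum of $e$ on the piece. By (A.1), the orthonormal polynomials on the piece are $O(l^{-1/2})$, and each has at most $m$ monotone stretches. Summation by parts gives $|g_k|\le CM/l$, and therefore $|\Xi|\le Cn^{-m}l^{m-1}M$.

The inequalities of Doob and Rosenthal give $EM^s\le C_sl^{s/2}$ for $s\ge2$. Since $n^{-m}L^{m-1/2}=\tau$, the probability that $\max|\Xi|>\tau$ somewhere in the block at level $j$ is at most $C_s2^{j-js/2}$.

In each block use the first level at which $\max|\Xi|\le\tau$. At level $j$, $\sum_Bg_k^2$ is a sum of at most $m2^j$ squares of linear forms in $e$ with unit coefficient vectors. Its $L^s$ norm is thus at most $C_s2^j$. Applying the Cauchy–Schwarz inequality and summing over $j$ bounds every moment. ∎

**Lemma 3.2**

*a) If $\tau\le\lambda/2$ in Lemma 3.1, then for every vector $\theta$,*

$$\|f_\lambda-f\|^2+\lambda\|D^mf_\lambda\|_1\le C\big(\|\theta-f\|^2+\lambda\|D^m\theta\|_1+\|g\|^2\big). \tag{3.4}$$

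*b) Assume (F1) and (F2), and fix $c_0,\gamma>0$. There are $\lambda_0>0$ and events $G_n$, with $P(G_n^c)=O(n^{-s})$ for all $s$, on which*

$$\|f_\lambda-f\|^2+\lambda\|D^mf_\lambda\|_1+2\lambda\le\gamma\qquad\text{for all }\lambda\in[c_0r,\lambda_0].$$

*In Case B the events can be chosen so that $\|v\|^2+\max|\Sigma|\le\gamma$ on $G_n$.*

**Proof**

Comparing the values of (1.1) at $f_\lambda$ and $\theta$ gives

$$\tfrac12\|f_\lambda-f\|^2+\lambda\|D^mf_\lambda\|_1\le\tfrac12\|\theta-f\|^2+\lambda\|D^m\theta\|_1+\langle e,f_\lambda-\theta\rangle .$$

Now (3.3) yields a). For b), take $\tau=c_0r/2$ and a fixed smooth $\theta$ with $\int(\theta-f)^2$ small. Then choose $\lambda_0$ small, and let $G_n$ be the event that $\|g\|^2$ is below a small constant.

In Case B, let $G_n$ be the event that $|\sum_Ie_k|\le n^{1/4}|I|^{1/2}$ for all intervals $I$ of indices. By (F1) and a union bound it has the required probability. A vector with $D^m\theta\ge0$ splits into at most $2^m$ stretches on which it is monotone and of one sign. Index a stretch from the end where $|\theta|$ is largest. Summation by parts bounds $|\sum e_j\theta_j|$ on it by $n^{1/4}\sum|\theta_j|j^{-1/2}$. Hence

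$$|\langle e,\theta\rangle|\le Cn^{-1/4}(\log n)^{1/2}\|\theta\|.$$

Apply this to $f_+$ and to $f$. Since $\|v\|^2\le\langle e,v\rangle$, we get $\|v\|\to0$ uniformly on $G_n$. Then (3.2) bounds $\Sigma$. ∎

We now change to local coordinates. Choose $\delta$ so that $a/2\le f^{(m)}\le2a$ on $[t_0-3\delta,t_0+3\delta]\subset(0,1)$. Fix a center $t_k$ within $\delta$ of $t_0$. The points $x=(t_i-t_k)/b$ form a lattice of mesh $r$. For lattice functions, $\int$ denotes $r\sum$, and $\partial=bD$ is the forward difference quotient. Define

$$u=v/b^m,\qquad \xi=e/b^m,\qquad W_n(x)=\int_0^x\xi,\qquad a_n=D^mf,\qquad w=\partial^mu+a_n .$$

For $f_\lambda$ put $\Lambda_n=\lambda/r$ and $S=(\lambda-\Sigma)/r$. For $f_+$ put $\Lambda_n=\infty$ and $S=-\Sigma/r$, with the convention $\infty\cdot0=0$. Note that $\int u^2=\sum v_i^2$ and $\int u\xi=\sum v_ie_i$.

If $q$ vanishes at the first and last $m$ design points, then $\int\partial^mq=0$. So the optimality conditions become

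$$\int(u-\xi)q=\int S\,\partial^mq,\qquad 0\le S\le2\Lambda_n,\qquad Sw^+=0,\qquad Sw^-=2\Lambda_nw^-. \tag{3.5}$$

For $R\le\bar R=\delta/b$, define the energy

$$\mathcal E(R)=\int_{|x|\le R}\big(u^2+S+\Lambda_nw^-\big).$$

The next lemma is the main estimate.

**Lemma 3.3**

*Assume (F1) and (F2), and fix $c_0>0$. There are $\lambda_0>0$, events $G_n$ as in Lemma 3.2, numbers $R_n\to\infty$ and random variables $K$ with the following properties. Every moment of $K$ is bounded uniformly in $n$ and the center. On $G_n$, simultaneously for all $\lambda\in[c_0r,\lambda_0]$, or for $f_+$ in Case B,*

$$\mathcal E(R)+\int_{|x|\le R}|w|\le KR\qquad(1\le R\le R_n), \tag{3.6}$$

$$\max_{|x|\le1}\Big(|u(x)|+\Big|\int_0^xu\xi\Big|\Big)\le K . \tag{3.7}$$

**Proof**

Let $I$ be an interval of length $\ell\ge1$, and suppose that the concentric interval $I^*$ of length $4\ell$ lies in $[-\bar R,\bar R]$. Since $(\partial^mu)^-\le w^-+2a$, Lemma A.1 gives

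$$\frac1\ell\int_I|\partial^mu|+\sum_{j=1}^m\ell^{-j}\max_I|\partial^{m-j}u|\le C\Big(1+\frac1\ell\int_{I^*}w^-+\ell^{-m-1}\int_{I^*}|u|\Big). \tag{3.8}$$

This remains true if the arguments on the left are shifted by at most $m$ lattice steps.

Let $\epsilon\le1/10$ be a constant, to be chosen below. Call $R$ *good* if $\mathcal E(R)\le(\epsilon R/2)^{2m+1}$. Suppose that $1/\epsilon\le R\le\bar R/2$ and that $2R$ is good.

Let $\chi(x)=\varphi(x/R)$, where $\varphi$ is smooth and $1_{[-1,1]}\le\varphi\le1_{[-3/2,3/2]}$. Take $q=\chi u$ in (3.5). The Leibniz rule for differences gives

$$\int\chi\big(u^2+a_nS+2\Lambda_nw^-\big)=\int\chi u\xi+\sum_{j=1}^m\binom mj\int S(x)\,\partial^j\chi(x)\,\partial^{m-j}u(x+jr). \tag{3.9}$$

The left side is at least $\min(1,a/2)\,\mathcal E(R)$. This is where $a>0$ is used.

To bound the sum in (3.9), cover the support of its integrands by adjacent intervals $I$ of length $\ell=\epsilon R$. Since $2R$ is good, the Cauchy–Schwarz inequality gives $\int_{I^*}|u|\le C\ell^{m+1}$. Also $\int_IS\le C\Lambda_n\ell$. Thus (3.8) yields

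$$\int_IS(x)\,|\partial^{m-j}u(x+jr)|\le C\ell^j\Big(\int_IS+\Lambda_n\int_{I^*}w^-\Big).$$

Because $|\partial^j\chi|\le CR^{-j}$ and the $I^*$ have bounded overlap, the sum is at most $C\epsilon\,\mathcal E(2R)$.

For the noise term use Lemma 3.1 with $\tau=\epsilon r$, and put

$$\tilde g=g/b^m,\qquad K_0=1+\sup_{R\ge1}\frac1R\int_{|x|\le R}\tilde g^2 .$$

In the coordinate $x$ the blocks have length of constant order, and the integral of $\tilde g^2$ over a block is $\sum_Bg_i^2$. The centered average of $N$ block sums has $L^s$ norm $O(N^{-1/2})$. Summing over dyadic $N$ shows that $K_0$ has bounded moments.

By (3.8) with $\ell=1$, and since $\Lambda_n\ge c_0$, we have $\int|\partial^m(\chi u)|\le C(R+\mathcal E(2R))$. Therefore

$$\int\chi u\xi\le\int|\tilde g\chi u|+\epsilon\int|\partial^m(\chi u)|\le C\epsilon\,\mathcal E(2R)+C\epsilon^{-1}K_0R .$$

None of the constants $C$ depends on $\epsilon$. We can thus fix $\epsilon$ so that

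$$\mathcal E(R)\le2^{-2m-2}\,\mathcal E(2R)+C_1K_0R\qquad\text{whenever }2R\text{ is good}. \tag{3.10}$$

Take $\gamma=(\epsilon\delta/2)^{2m+1}$ in Lemma 3.2. On $G_n$ we have $b^{2m+1}\mathcal E(\bar R)\le\gamma$, so $\bar R$ is good.

Let $R_*=C_2K_0^{1/(2m)}$, with $C_2\ge1/\epsilon$ large. By (3.10), if $2R$ is good and $R\ge R_*$, then $R$ is good. So every $R=2^{-i}\bar R\ge R_*$ is good, and iterating (3.10) gives, for these $R$,

$$\mathcal E(R)\le R^{2m+2}/\bar R+2C_1K_0R .$$

If $R<R_*$ and $R\le\bar R$, there is a good radius between $R$ and $2R_*$, so $\mathcal E(R)\le R_*^{2m+1}$. Together these bounds show that

$$\mathcal E(R)\le CK_0^2R\qquad(1\le R\le\bar R^{1/(2m+1)}).$$

Now (3.8) with $\ell=1$ bounds $\int|w|$, as well as the maximum and the variation of $u$ on $[-1,1]$. Summation by parts bounds $\int_0^xu\xi$. The lemma follows with $K=CK_0^2(1+\max_{|x|\le2}|W_n(x)|)$. ∎

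**Lemma 3.4**

*For any $(W,a,\Lambda)$ there is at most one solution.*

**Proof**

By mollification, (2.1) implies that

$$\int Uq\,dx-\int q\,dW=\int S\,dq^{(m-1)} \tag{3.11}$$

for every compactly supported $q$ whose $m$th derivative is a measure.

Given two solutions, put $y=U_1-U_2$ and $Q=S_1-S_2$. By (2.2), the measure $Q\,d(w_1-w_2)$ is nonpositive. So for smooth, compactly supported $\chi\ge0$, (3.11) gives

$$\int\chi y^2\le\sum_{j=1}^m\binom mj\int Q\,\chi^{(j)}y^{(m-j)}. \tag{3.12}$$

By (2.3) there are unit intervals, tending to $+\infty$ and to $-\infty$, on which $\int(y^2+|Q|)$ and the total variation of $w_1-w_2$ stay bounded. On these intervals $y,\dots,y^{(m-1)}$ are uniformly bounded. So is $Q$, because $Q^{(m)}=\pm y$.

Let $\chi$ rise from 0 to 1 on one such interval and fall back to 0 on another, with a fixed profile. The right side of (3.12) stays bounded, and hence $\int_{\mathbb R}y^2<\infty$.

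It follows that $y\to0$ in $L^2$ along the chosen intervals. Its derivatives of order less than $m$ are bounded in size and variation there, so by Helly's theorem they tend to zero in $L^1$. The right side of (3.12) therefore tends to zero, and $y=0$.

Now $Q$ is a polynomial, and it is constant by (2.3). It vanishes on the support of $w_1=w_2$. This support is not empty, since otherwise $U_1$ would be a polynomial of degree $m$, contrary to (2.3). ∎

**Lemma 3.5**

*Consider a deterministic sequence $(u_n,S_n)$ satisfying (3.5) and (3.6), with $K$ bounded. Suppose that $W_n\to W$ and $a_n\to a$ locally uniformly, where $W$ is continuous, and that $\Lambda_n\to\Lambda\in(0,\infty]$. Then a solution $(U,S)$ for $(W,a,\Lambda)$ exists. If $0$ and $M$ are not atoms of $w$, then*

$$\partial^ju_n(0)\to U^{(j)}(0)\quad(j<m),\qquad\int_0^Mu_n\xi_n\to\int_0^MU\,dW.$$

**Proof**

Extend lattice functions as step functions. By (3.6) and (A.1), the $\partial^ju_n$ with $j<m$ are locally bounded in size and variation. Along a subsequence they converge in $L^2_{\rm loc}$ to the derivatives of a function $U$, and $w_n^\pm$ converge vaguely to measures $\nu^\pm$.

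By (3.5), $\partial^{m-1}S_n$ equals $(-1)^m(\int_0^xu_n-W_n)$, up to a constant and a shift of at most $m$ lattice steps. Thus $S_n$ is the sum of a locally uniformly convergent function and a polynomial of degree less than $m$. The bound on $\int S_n$ controls the coefficients of the polynomial. Along a further subsequence, $S_n\to S$ locally uniformly, with $S$ continuous.

Passing to the limit gives (2.1) and (2.3). It also shows that $\nu^+$ is carried by $\{S=0\}$ and $\nu^-$ by $\{S=2\Lambda\}$. When $\Lambda=\infty$, $w_n^-$ eventually vanishes on each compact set, because $S_n$ is bounded there. So $\nu^\pm$ are mutually singular and equal $w^\pm$, which proves (2.2).

In particular $|w_n|\to|w|$ vaguely. This gives convergence of $\partial^ju_n$ at points that are not atoms, and summation by parts gives convergence of the integral. By Lemma 3.4 the limits do not depend on the subsequence. ∎

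## 4. Proofs of Theorems 2.1, 2.2 and 1.1

**Proof of Theorem 2.1**

Part c) follows from (3.7). The event $G_n^c$ contributes a negligible amount, since $\|f_\lambda\|\le\|Y\|$ and $P(G_n^c)$ decreases faster than any power of $n$.

Next assume (F1)–(F3). Choose $c_0<\Lambda$, and let $G_n'=G_n\cap\{c_0r\le\hat\lambda\le\lambda_0\}$, with $G_n'=G_n$ in Case B. Then $P(G_n')\to1$. By Donsker's theorem $W_n$ converges in law to $W$, and $K$ is tight.

Along a subsequence of any subsequence, Skorokhod's representation makes $(W_n,K,\Lambda_n,1_{G_n'})$ converge almost surely. Enlarge the probability space so that it carries a corresponding copy of the data for each $n$. Lemma 3.5 then applies to almost every outcome.

Taking $f(t)=at^m/m!$ shows that a solution exists almost surely for every $(a,\Lambda)$. The triples $(W,U,S)$ satisfying (2.1)–(2.3) form a Borel set. By Lemma 3.4 and the Lusin–Souslin theorem, the solution is a Borel function of $W$. By uniqueness this function commutes with the shifts $W\mapsto W(\cdot+x)-W(x)$. So the solution is stationary and ergodic, jointly with the increments of $W$.

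The measure $w$ has countably many atoms, so by stationarity a fixed point is almost surely not an atom. Lemma 3.5 now proves b).

By (3.6), (2.1) and Fatou's lemma, $|w|([-1,1])$ and the maxima of $S$ and $|U^{(j)}|$, $j<m$, on $[-1,1]$ have finite moments. Fix a smooth, compactly supported $\psi\ge0$ with $\int\psi=1$. Taking $q=\psi$ and expectations in (3.11) gives

$$EU(0)=ES(0)\int\psi^{(m)}=0.$$

It remains to exclude atoms in the law of $U(0)$. Almost surely, $W$ agrees with no locally Lipschitz function on a set of positive measure. Indeed, at a density point $x$ of such a set, the fraction of $s\in[0,\epsilon]$ with $|W(x+s)-W(x)|\le Ls$ would tend to one as $\epsilon\to0$, for some integer $L$. For fixed $x$ and $L$ the expected fraction tends to zero. Fatou's lemma and Fubini's theorem give the claim.

If $S$ were constant on a set of positive measure, then $S^{(m-1)}$ would be constant almost everywhere on that set. By (2.1), this contradicts the claim. Thus the closed set $\{S=0\}\cup\{S=2\Lambda\}$ is null. On each component of its complement, $U$ is a polynomial of degree exactly $m$. Every level set of $U$ is therefore null, and stationarity gives $P\{U(0)=c\}=0$ for all $c$. ∎

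**Proof of Theorem 2.2**

Let $\tilde U$ be any process that is jointly stationary with the increments of $W$ and has the local moment bounds just proved for $U$. Put

$$\tilde w=\tilde U^{(m)}+a\,dx,\qquad N(\tilde U)=E\,\tilde w^-([0,1]),\qquad\Gamma(\tilde U)=E\int_0^1\tilde U\,dW .$$

Take $q=\psi\tilde U$ and expectations in (3.11). The terms containing derivatives of $\psi$ vanish by stationarity. Using (2.2),

$$\Gamma(\tilde U)=EU(0)\tilde U(0)+aES(0)-E\int\psi S\,d\tilde w\le EU(0)\tilde U(0)+aES(0)+2\Lambda N(\tilde U),$$

with equality for $\tilde U=U$. It follows that $U$ maximizes

$$H_\Lambda(\tilde U)=\Gamma(\tilde U)-\tfrac12E\tilde U(0)^2-2\Lambda N(\tilde U). \tag{4.1}$$

For $c>0$, let $U^*$ be the solution driven by the Brownian motion $c^{-1/2}W(c\,\cdot)$, and take $\tilde U(x)=c^mU^*(x/c)$. Then

$$H_\Lambda(\tilde U)=c^{m-1/2}\,\Gamma(U)-\tfrac12c^{2m}\rho(a,\Lambda)-2\Lambda N(U).$$

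The derivative at $c=1$ must vanish, which is (2.4). Consequently,

$$\Gamma(U)-\tfrac12\rho(a,\Lambda)=\kappa\,\rho(a,\Lambda),\qquad\kappa=\frac{2m+1}{2(2m-1)}>0 .$$

Let $\Lambda_1<\Lambda_2$, with corresponding values $\rho_i$ and $N_i$. Comparing the two solutions in $H_{\Lambda_1}$ gives

$$\kappa(\rho_1-\rho_2)\ge2\Lambda_1(N_1-N_2). \tag{4.2}$$

If $\Lambda_2<\infty$, comparing them in $H_{\Lambda_2}$ gives $\kappa(\rho_1-\rho_2)\le2\Lambda_2(N_1-N_2)$, and so $N_1\ge N_2$. If $\Lambda_2=\infty$, then $N_2=0$. In both cases $\rho_1\ge\rho_2$.

For the strict inequality it suffices, by (4.2), to show that $N(U)>0$ when $\Lambda<\infty$. Otherwise $U^{(m)}\ge-a$ almost surely. With $q=(-1)^{m+1}\psi^{(m)}$, (3.11) would give

$$\int q\,dW\le a+2\Lambda\int|q^{(m)}|\qquad\text{almost surely}.$$

This is impossible for a nondegenerate normal variable.

Finally take $f(t)=at^m/m!$. By Theorem 2.1 b) and c), $Ev_k^2/r\to\rho(a,\Lambda)$ for every deterministic sequence $\lambda\to0$ with $\lambda/r\to\Lambda\in(0,\infty]$. If $\lambda/r\to\infty$ slowly enough, a diagonal argument shows that $Ev_k^2/r$ also tends to $\lim_{\Lambda\to\infty}\rho(a,\Lambda)$. So this limit is $\rho(a,\infty)$. ∎

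**Proof of Theorem 1.1**

We may assume that $a>0$. Let $(U,S)$ be the solution for $(W,1,\infty)$, with $W$ standard, and put $U_m=U(0)$. The pair $(ac^mU(x/c),\,ac^{2m}S(x/c))$ is the solution for $(ac^{m+1}W(x/c),a,\infty)$. The new Brownian motion has variance $\sigma^2$ when $c=(\sigma/a)^{2/(2m+1)}$. For this $c$, $ac^m=(\sigma^{2m}a)^{1/(2m+1)}$. Apply Theorem 2.1 at the design point nearest $t_0$, where $f$ differs from $f(t_0)$ by $O(1/n)$. ∎

## 5. Cross validation and the leverages

In this section the hypotheses of Theorem 1.2 hold. Write

$$T(\lambda)=\|f_\lambda-f\|^2,\qquad X(\lambda)=\langle e,f_\lambda-f\rangle,\qquad\mu(\lambda)=n^{-1}\operatorname{tr}A(\lambda).$$

We use two identities for a Lipschitz map $F:\mathbb R^n\to\mathbb R^n$. The first is Stein's, $E\,e'F(e)=\sigma^2E\operatorname{div}F$. The second is Theorem 2.1 of Bellec and Zhang (2021):

$$E\big(e'F-\sigma^2\operatorname{div}F\big)^2=\sigma^2E\sum F_k^2+\sigma^4E\operatorname{tr}\big[(\nabla F)^2\big].$$

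The map $Y\mapsto f_\lambda$ is 1-Lipschitz, and $A(\lambda)$ is a projection. So for deterministic $\lambda$ and any set $B$ of indices,

$$E\Big(\sum_Be_kv_k-\sigma^2\sum_BA_{kk}\Big)^2\le\sigma^2E\sum_B\big(v_k^2+e_kv_k\big). \tag{5.1}$$

As in Nychka (1986), we compare $V$ with the realized mean square of the errors.

**Lemma 5.1**

*Fix $M<\infty$. Uniformly over $\lambda\in\mathcal G_n$ with $\lambda\le Mr$,*

$$c\,\omega(\lambda)\le ET(\lambda)\le C\omega(\lambda),\qquad V(\lambda)-\|e\|^2=ET(\lambda)\,[1+o_p(1)].$$

**Proof**

In this range $\lambda\le C\omega(\lambda)$ and $cr\le\omega(\lambda)\le n^{-c}$. Use (3.3) and (3.4) with $\theta=f$ and $\tau=\lambda/2$, together with $\sigma^2E\mu=EX$. This gives

$$E(T+|X|+\mu)\le C\omega(\lambda). \tag{5.2}$$

For the lower bound take disjoint blocks of length $l=\lceil C_3/\omega(\lambda)\rceil$. On each, sample a smooth bump to obtain a vector $q$ with $\sum q_k^2=1$ and $\sum|D^mq_k|\le Cn^ml^{1/2-m}$. By (3.1),

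$$\Big|\sum(e_k-v_k)q_k\Big|\le C\lambda n^ml^{1/2-m}\le\sigma/2$$

when $C_3$ is large. Hence $E(\sum v_kq_k)^2\ge\sigma^2/4$ for each block. Bessel's inequality gives $ET\ge c/l$.

By (5.1) and (5.2), $E(X-\sigma^2\mu)^2\le C\omega/n$. The Gaussian Poincaré inequality gives $\operatorname{Var}T\le4\sigma^2ET/n$. There are $O(\log n)$ grid points in the range. So with probability tending to one, at all of them,

$$T+|X|+\mu\le\omega\log^2n,\qquad|X-\sigma^2\mu|+|T-ET|\le(\omega/n)^{1/2}\log n .$$

Since $V=(\|e\|^2-2X+T)(1-\mu)^{-2}$, we obtain

$$V-\|e\|^2=T-2(X-\sigma^2\mu)+2\mu(\|e\|^2-\sigma^2)+O(\omega^2\log^4n)=ET+o_p(\omega).\qquad∎$$

Let $\mathcal O=\{t\in(0,1):f^{(m)}(t)\ne0\}$, which is a nonempty open set, and define

$$\mathcal R(\Lambda)=\int_{\mathcal O}\rho\big(|f^{(m)}(t)|,\Lambda\big)\,dt .$$

**Lemma 5.2**

*If $\lambda$ is deterministic and $\lambda/r\to\Lambda\in(0,\infty)$, then $\mathcal R(\Lambda)<\infty$ and*

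$$\mathcal R(\Lambda)\le\liminf\frac{ET(\lambda)}r\le\limsup\frac{ET(\lambda)}r\le\mathcal R(\Lambda)+C\Lambda^{-2/(2m-1)},$$

*where $C$ does not depend on $\Lambda$.*

**Proof**

By Theorem 2.1, $Ev_{\lceil nt\rceil}^2/r\to\rho(|f^{(m)}(t)|,\Lambda)$ for $t\in\mathcal O$, and the convergence is bounded on compact subsets of $\mathcal O$. Fatou's lemma gives the lower bound, and (3.4) then shows that $\mathcal R(\Lambda)$ is finite.

For the upper bound fix $\epsilon>0$. Choose a smooth $\chi$ with values in $[0,1]$ such that $1-\chi$ has compact support in $\mathcal O$ and $\int\chi|f^{(m)}|<\epsilon$. Bounded convergence gives

$$\limsup E\langle1-\chi,v^2\rangle/r\le\mathcal R(\Lambda).$$

By (3.1) and (3.3), with $\tau=\lambda/2$,

$$\langle\chi,v^2\rangle=\langle g,\chi v\rangle+\langle\Xi-\Sigma,D^m(\chi v)\rangle .$$

Coordinatewise $(\Xi-\Sigma)D^mf_\lambda\le0$. So the Leibniz rule gives

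$$\langle\chi,v^2\rangle\le\|g\|^2+3\lambda\langle\chi,|D^mf|\rangle+C_\chi\lambda\sum_{j<m}\|D^jv\|_1 .$$

Applying (A.1) on intervals of length comparable to $b$ yields

$$\|D^jv\|_1\le C\big(b^{-j}\|v\|_1+b^{m-j}\|D^mv\|_1\big).$$

By (3.4), the expectation of the right side is $O(b^{m-j})$. Hence

$$\limsup E\langle\chi,v^2\rangle/r\le C\Lambda^{-2/(2m-1)}+3\Lambda\epsilon .$$

Let $\epsilon\to0$. ∎

**Proof of Theorem 1.2**

*The lower bound on $\hat\lambda$.* By Theorem 2.2 and dominated convergence, $\mathcal R(\Lambda)$ decreases to $\mathcal R(\infty)$ and is strictly larger for finite $\Lambda$. Fix $M$. We claim that

$$\liminf_n\ \min\{ET(\lambda)/r:\ \lambda\in\mathcal G_n,\ \lambda\le Mr\}\ge\mathcal R(M).$$

Indeed, along a subsequence the minimizing $\lambda/r$ tends to some $\Lambda\in[0,M]$. If $\Lambda>0$, use Lemma 5.2. If $\Lambda=0$, Lemma 5.1 gives $ET/r\to\infty$.

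Choose $M'$ so that $\mathcal R(M')+CM'^{-2/(2m-1)}<\mathcal R(M)$, and choose a grid point $\lambda^*\in[M'r,\beta M'r]$. By Lemma 5.2, applied along subsequences, $\limsup ET(\lambda^*)/r<\mathcal R(M)$. Lemma 5.1 now shows that, with probability tending to one, $V(\lambda^*)<V(\lambda)$ for every grid point $\lambda\le Mr$. Thus $\hat\lambda/r\xrightarrow{P}\infty$.

*The upper bound on $\hat\lambda$.* Fix $\lambda_1>0$. If $f_{\lambda_1}$ has a knot, then $\max|\Sigma|=\lambda_1$, and (3.2) gives $T(\lambda_1)^{1/2}\ge\lambda_1-o_p(1)$. If it has none, it is a polynomial of degree less than $m$, and so stays a positive distance from $f$. In either case $T(\lambda_1)\ge c$ with probability tending to one.

Also $X(\lambda_1)=o_p(1)$, by (3.3) and (3.4) with $\tau=r$. The residual sum of squares is nondecreasing in $\lambda$. Therefore, uniformly for $\lambda\ge\lambda_1$,

$$V(\lambda)\ge\|Y-f_{\lambda_1}\|^2\ge\|e\|^2+c-o_p(1).$$

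Since $V(\lambda^*)=\|e\|^2+o_p(1)$, this proves (1.2). Moreover, with probability tending to one,

$$\|Y-f_{\lambda^*}\|^2\le\hat\sigma^2\le V(\hat\lambda)\le V(\lambda^*),$$

and so $\hat\sigma^2\xrightarrow{P}\sigma^2$.

*The leverages.* We may assume that $a=f^{(m)}(t_0)>0$. Let $U$ be the solution with $\Lambda=\infty$, and put $\Gamma=E\int_0^1U\,dW$. Let $B$ be the set of indices in the averaging window, and let $H=2h/b$ be its length in local coordinates. Use Lemma 3.3 with $c_0=1$, and let $G_n'=G_n\cap\{r\le\hat\lambda\le\lambda_0\}$.

Cut $B$ into consecutive stretches of local length $M$, up to rounding, with one shorter remainder. Let $Q_i$ be $M^{-1}\sum e_kv_k$ over the $i$th stretch, computed at $\hat\lambda$. For any sequence of stretches the left endpoints tend to $t_0$. So Theorem 2.1 b) gives $Q_i\xrightarrow{d}M^{-1}\int_0^MU\,dW$. By (3.7), the variables $Q_i1_{G_n'}$ are bounded in $L^2$. Hence

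$$\limsup_n\ \max_iE\,|Q_i-\Gamma|\,1_{G_n'}\le E\Big|\frac1M\int_0^MU\,dW-\Gamma\Big| .$$

The right side tends to zero as $M\to\infty$, by the ergodic theorem. The remainder contributes $O_p(1)$ for fixed $M$. It follows that, at $\hat\lambda$,

$$H^{-1}\sum_Be_kv_k\xrightarrow{P}\Gamma. \tag{5.3}$$

By (3.7), and because $G_n^c$ is negligible, the right side of (5.1) is $O(H)$ uniformly over deterministic $\lambda\in[r,\lambda_0]$. This range contains $O(\log n)$ grid points, and $H/\log n\to\infty$. Chebyshev's inequality and a union bound give

$$\sum_Be_kv_k-\sigma^2\sum_BA_{kk}=o_p(H)$$

simultaneously at all of them, and in particular at $\hat\lambda$. The set $B$ has $(1+o(1))H/r$ elements. So by (5.3) and (2.4),

$$\frac{\hat\sigma^2\bar A(t_0)}r\xrightarrow{P}\Gamma=\frac{EU(0)^2}{1-1/(2m)}>0 .$$

Theorem 1.1 and Slutsky's theorem show that $[f_{\hat\lambda}(t_0)-f(t_0)]/[\hat\sigma\bar A(t_0)^{1/2}]$ converges in law to $Z_m$. Since $Z_m$ has no atoms, (1.3) follows. ∎

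## APPENDIX

Consider a lattice of mesh $\eta$, with $\int=\eta\sum$ and forward difference quotient $\partial$. Let $I$ be an interval of length $\ell$, and let $2I$ be the concentric interval of twice that length.

**Lemma A.1**

*Suppose that $\ell/\eta$ exceeds a constant depending on $m$. Then for every lattice function $q$ and $0\le j<m$,*

$$\max_I|\partial^jq|\le C\Big(\ell^{-j-1}\int_I|q|+\ell^{m-1-j}\int_I|\partial^mq|\Big), \tag{A.1}$$

*where only differences formed from points of $I$ are included. Also,*

$$\int_I|\partial^mq|\le2\int_{2I}(\partial^mq)^-+C\ell^{-m}\int_{2I}|q| . \tag{A.2}$$

*The constant $C$ depends only on $m$.*

**Proof**

Let $P$ be the polynomial of degree less than $m$ that agrees with $q$ at the first $m$ lattice points of $I$. Repeated summation gives

$$|\partial^j(q-P)|\le C\ell^{m-1-j}\int_I|\partial^mq|.$$

Markov's inequality for polynomials gives $\max_I|P^{(j)}|\le C\ell^{-j}\max_I|P|$. In particular, $|P|$ exceeds half its maximum on a subinterval of length $c\ell$, and so $\max_I|P|\le C\ell^{-1}\int_I|P|$. These bounds imply (A.1).

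For (A.2), choose a smooth $\varphi$ with values in $[0,1]$ that equals one on $I$, is supported in the concentric interval of length $3\ell/2$, and satisfies $|\varphi^{(m)}|\le C\ell^{-m}$. Then

$$\int\varphi|\partial^mq|=2\int\varphi(\partial^mq)^-+\int\varphi\,\partial^mq .$$

Summing by parts $m$ times bounds the last term by $C\ell^{-m}\int_{2I}|q|$. ∎
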